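# A Characterization of the Specifications That Reduce to Rewards in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling-based reduction replaces a reinforcement learning task by a reward-maximization task on a new Markov Decision Process (MDP), which can be simulated without knowing the original transition probabilities. We give necessary and sufficient conditions for such a reduction to exist, for an arbitrary specification. Suppose that the simulator can be reset, or that the MDP is communicating. Then a specification reduces to discounted rewards if and only if the possible transition functions are covered by finitely many closed semialgebraic sets, each with a common optimal policy. It reduces to limit-average rewards if and only if this holds for each transition graph separately. Allowing unboundedly many simulator calls per step removes only the word "semialgebraic".

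Consequently, limit-average rewards on communicating MDPs reduce exactly to discounted rewards with any prescribed discount factor. So do LTL specifications, given resets and the transition graph. Without the graph, only finitary LTL specifications do, which settles an open problem of Alur, Bansal, Bastani and Jothimurugan. For general MDPs without resets, we prove that discount factors cannot be lowered, that a reducible analytic objective is a function of a single expected payoff, and we determine which continuous payoffs are reducible.

## 1 Introduction

Reinforcement learning (RL) algorithms maximize rewards, but many tasks are stated in other terms. A robot may have to satisfy a formula of Linear Temporal Logic (LTL), trade the mean of its return against the variance, or pursue several goals in order of priority. The usual approach is to build a new environment around the simulator, attach rewards to it, and decode the learned policy into a policy for the original task.

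Alur, Bansal, Bastani and Jothimurugan [2] formalized this approach as a *sampling-based reduction*. The new MDP may have its own states, actions and randomness, but its construction may not depend on the unknown transition probabilities. They proved that safety specifications have no robust reduction to discounted rewards if each new step uses boundedly many simulator calls. They asked whether unboundedly many calls would help.

The framework raises a more basic question: *which specifications can be reduced to rewards at all?* Existing results within the framework concern particular classes of specifications. General results on the expressiveness of rewards ask for the entire preference order to be reproduced, so they do not apply to a reduction that rebuilds the MDP and preserves only optimal policies.

In this paper, we answer the question for arbitrary specifications, provided that resets are allowed or the MDP is communicating. The answer depends only on the geometry of the regions of transition probabilities in which individual policies are optimal. In particular, it does not depend on the target discount factor. The difference between limit-average and discounted rewards turns out to be exactly knowledge of the transition graph.

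Call an ω-regular specification *finitary* if a bounded prefix of the run decides it. For every other ω-regular specification, the following table shows when exact reductions to discounted rewards always exist.

| Kind of reduction | Graph unknown | Graph known |
|---|---|---|
| One call per step, no resets | No | No (yes if communicating) |
| One call per step, with resets | No | Yes, for every discount factor |
| Unboundedly many calls, with resets | No | Yes, for every discount factor |

The positive entries need no bound on the smallest transition probability or on the mixing time. The lower left entry resolves Open Problem 3 of [2].

Section 2 fixes notation. Section 3 proves the characterization and gives a decision procedure. Section 4 applies it to limit-average and LTL specifications. Section 5 treats general MDPs without resets, where reductions are much weaker.

### Related Work

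The LTL reductions of [8,11] are correct once a parameter exceeds a threshold that depends on the unknown probabilities. The same is true of the reduction from limit-average to discounted rewards through Blackwell optimality [5,10]. The exact reductions of [9] use bounds on hitting times. Le et al. [14] translate ω-regular specifications to limit-average reward machines without any such knowledge, but do not obtain a single discounted task. The lack of robustness of LTL was observed in [15], and finitary formulas were identified as the PAC-learnable ones in [22]. Our loop MDPs adapt the examples of [2,15,22].

The expressiveness of rewards is studied in [1,7,20]. Bowling et al. [7] axiomatize the preferences that rewards represent. Skalse and Abate [20] show that only linear multi-objective criteria can be scalarized while preserving the policy order on a fixed MDP. Related limits of dynamic programming and of stock augmentation appear in [16,18]. Section 5 reaches conclusions of this type assuming only that optimal policies are preserved, with an arbitrary new MDP and decoder.

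Three of our tools have classical sources. Reading information off optimal bets comes from property elicitation [13]. Estimating functions of unknown probabilities exactly comes from Bernoulli factories [12,17]. The relation between Markov chain runs and balanced transition counts goes back at least to Whittle [21].

## 2 Preliminaries

*Markov Decision Process.* Let $\Sigma=2^{\mathcal P}$ for a finite nonempty set $\mathcal P$ of propositions. A *skeleton* $(S,A,s_0,L)$ consists of finite sets of states and actions, an initial state, and a labeling $L:S\to\Sigma$. Its transition functions $P:S\times A\times S\to[0,1]$ form a compact polytope $\mathcal T$, and each $P\in\mathcal T$ defines an MDP $\mathcal M_P$. Policies may be randomized and history-dependent. We call a policy *positional* if it is deterministic and depends only on the current state.

For a finite run $\zeta=s_0a_0\dots s_t$, let $|\zeta|=t$ and
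$$x_\zeta(P)=\prod_{i<t}P(s_i,a_i,s_{i+1}).$$
The *graph* $G(P)$ is the set of triples $(s,a,s')$ such that $s$ is reachable from $s_0$ and $P(s,a,s')>0$. We call $P$ *communicating* if every state is reachable from every other. The *trace* of an infinite run is $L(s_1)L(s_2)\dots$. We omit the known label $L(s_0)$ for convenience.

*Simulator.* A simulator stores a state $s$. The call `step(a)` replaces it by a sample from $P(s,a,\cdot)$ and returns that sample. The call `reset()` replaces it by $s_0$.

*Specifications.* A specification assigns a value to every policy in every $\mathcal M_P$, and thereby a set of optimal policies. For a language, the value is the probability that the trace belongs to it. Prior knowledge is modeled by a class $\Theta\subseteq\mathcal T$ known to contain $P$. The default is $\Theta=\mathcal T$, and we write $\Theta_G=\{P\in\Theta\mid G(P)=G\}$. We assume only that changing $P$ at unreachable states affects neither membership in $\Theta$ nor the set of optimal policies.

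*Rewards.* Given rewards $r_t=R(s_t,a_t,s_{t+1})$, the $\gamma$-discounted value is $\mathbb E\sum_t\gamma^tr_t$, where $0<\gamma<1$. The limit-average value is $\liminf_T\frac1T\mathbb E\sum_{t<T}r_t$. In both cases a positional optimal policy exists [19].

*Semialgebraic Sets.* A set is semialgebraic if it is defined by a Boolean combination of polynomial inequalities. We use three standard facts [4,6].

- **(S1)** A set that is first-order definable over the real field is semialgebraic. This covers closures and polynomial images of semialgebraic sets.
- **(S2)** A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_k\ge0\}$, with the $g_j$ polynomials.
- **(S3)** A compact semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices.

All three are effective for sets given by formulas with rational coefficients.

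## 3 Reductions

### 3.1 The Characterization

**Definition 1.** A *sampling-based reduction* to rewards consists of the following data, all independent of $P$:

- finite sets $\bar S$ and $\bar A$, a state $\bar s_0$, and a map $\beta:\bar S\to S$ with $\beta(\bar s_0)=s_0$;
- a reward function on $\bar S\times\bar A\times\bar S$, with discounted or limit-average aggregation;
- a *decoder* $f$ from policies over $(\bar S,\bar A)$ to policies over $(S,A)$;
- for each $(\bar s,\bar a)$, a randomized procedure that starts with the simulator in $\beta(\bar s)$ and returns a state $\bar s'$ with the simulator in $\beta(\bar s')$.

The reduction is *step-wise* if each procedure calls `step` at most once and never calls `reset`. It is *resetting* if `reset` is also allowed. It is *unbounded* if any number of calls of both kinds is allowed, provided that each procedure halts almost surely for every $P\in\Theta$.

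The procedures define an MDP $\bar{\mathcal M}_P$ with transition function $\bar P$. The reduction is *optimality preserving* on $\Theta$ if, for all $P\in\Theta$, the decoder maps every optimal policy of $\bar{\mathcal M}_P$ to an optimal policy of $\mathcal M_P$. It is *robust* if, for all $P\in\Theta$ and $\varepsilon>0$, there is $\varepsilon'>0$ such that $\varepsilon'$-optimal policies are mapped to $\varepsilon$-optimal ones. Whenever we say that a reduction *exists*, we mean an optimality preserving one.

Step-wise reductions are those of [2, Definition 4]. Resetting reductions are the extension described after that definition, and unbounded reductions cover Open Problem 3. Reward machines and state-dependent discount factors can be absorbed into $\bar{\mathcal M}_P$ [2, Example 1 and Theorem 4]. Unlike [2], we do not require the reduction to be computable from the specification. This only strengthens the negative results, and the constructions of Section 4 are computable for rational data.

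**Definition 2.** An *optimal cover* of $\Theta$ is a finite family of pairs $(C_i,\pi_i)$ such that the sets $C_i\subseteq\mathcal T$ are closed, they cover $\Theta$, and $\pi_i$ is optimal for every $P\in C_i\cap\Theta$. It is *semialgebraic* if every $C_i$ is.

**Theorem 1.** *Fix a skeleton, a specification, a class $\Theta$, and any $\gamma\in\,]0,1[$.*

1. *A resetting reduction to $\gamma$-discounted rewards exists if and only if $\Theta$ has a semialgebraic optimal cover.*
2. *A resetting reduction to limit-average rewards exists if and only if every $\Theta_G$ has a semialgebraic optimal cover.*
3. *Both statements hold for unbounded reductions when "semialgebraic" is deleted.*
4. *If every $P\in\Theta$ is communicating, statements 1 and 2 also hold for step-wise reductions.*

*In each case the reduction can be chosen robust, with a decoder that returns only policies of the covers.*

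Necessity holds because $\bar{\mathcal M}_P$ has finitely many positional policies, whose values vary tamely with $P$. For sufficiency, we let the agent bet on the signs of finitely many functions of $P$. Its optimal bets identify a member of the cover that contains $P$. The main difficulty is to settle these bets without resets, since the time needed to return to $s_0$ has no known bound.

### 3.2 From Reductions to Covers

**Lemma 1.** *The conditions of Theorem 1 are necessary, and the covers can be chosen to use only policies returned by the decoder.*

*Proof.* Let $\bar\pi_1,\dots,\bar\pi_m$ be the positional policies of $\bar{\mathcal M}_P$, with values $W_i(P)$, and put $\pi_i=f(\bar\pi_i)$. If $P\in\Theta$ and $W_i(P)=\max_jW_j(P)$, then $\pi_i$ is optimal for $P$.

For a resetting reduction, $\bar P$ is an affine function of $P\in\mathcal T$. Discounted values are rational and continuous in $\bar P$. Hence the sets $C_i=\{P\in\mathcal T\mid W_i(P)=\max_jW_j(P)\}$ give a semialgebraic optimal cover.

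For an unbounded reduction, each entry of $\bar P$ is a sum over the finite transcripts of a procedure. Each summand is a nonnegative constant times a monomial in $P$, so each entry is lower semicontinuous. The finitely many entries of a row sum to $1$ on $\Theta$, so they are also upper semicontinuous there. Thus the discounted values $W_i$ are continuous on $\Theta$. The subsets of $\Theta$ on which $W_i$ is maximal are relatively closed, and their closures give an optimal cover.

For limit-average rewards, fix $G$. A transcript from a reachable state has a positive monomial exactly when all its transitions lie in $G$. So $G$ determines the reachable graph of the Markov chain induced by $\bar\pi_i$. For a fixed graph, absorption probabilities and stationary distributions are unique solutions of linear systems. They are therefore rational and continuous in $\bar P$, and so is $W_i$. We take the closures of the sets on which $W_i$ is maximal, within $\mathcal T_G$ in the resetting case and within $\Theta_G$ in the unbounded case. In the resetting case they are semialgebraic by (S1). ∎

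### 3.3 From Covers to Reductions

Fix a kind of reduction and a kind of reward aggregation. An *experiment* is a construction as in Definition 1 with a single action and no decoder. A function $g:\Theta\to\mathbb R$ is *testable* if some experiment has a value $W(P)$ with the same sign as $g(P)$ for every $P\in\Theta$.

**Lemma 2.** *Let $g_1,\dots,g_k$ be testable. There are an MDP $\bar{\mathcal M}_P$ of the given kind and a map, independent of $P$, from its policies to answers $e\in\{\pm1\}^k$ with the following property. For each $P\in\Theta$ there is $\varepsilon'>0$ such that the answers of every $\varepsilon'$-optimal policy satisfy $e_jg_j(P)\ge0$ for all $j$.*

*Proof.* The first transition draws $j$ uniformly. In the second, the agent chooses a sign. Neither calls the simulator. Then the experiment for $g_j$ runs, ignoring further actions, with its rewards multiplied by the chosen sign.

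Let $p_j$ be the probability that a policy chooses $+1$ given $j$. This does not depend on $P$. The value of the policy is
$$c\sum_j(2p_j-1)W_j(P)$$
for a constant $c>0$. Put $e_j=+1$ if $p_j\ge\frac12$, and $e_j=-1$ otherwise. If $e_jg_j(P)<0$, the policy loses at least $c|W_j(P)|$. It suffices to take $\varepsilon'$ below all the nonzero numbers $c|W_j(P)|$. ∎

The experiments in the next two lemmas run for a fixed number of steps and store their outcomes. They then enter an absorbing state that pays a function $Y$ of the outcomes at every step. Under either aggregation, the value is a positive constant times $\mathbb E[Y]$.

Let $x(P)$ be the vector of all $x_\zeta(P)$ with $|\zeta|\le|S|$. It lies in a unit cube.

**Lemma 3.** *The function $g(x(P))$ is testable by a resetting experiment if $g$ is a polynomial, and by an unbounded experiment if $g$ is continuous on the cube.*

*Proof.* A *trial* of $\zeta$ resets the simulator, plays the actions of $\zeta$, and reports whether $\zeta$ occurred. Its outcome is a Bernoulli variable with mean $x_\zeta(P)$. For a polynomial $g$, obtain $Y$ by replacing each factor of each monomial with an independent trial.

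For continuous $g$, scale so that $\|g\|_\infty\le1$. Let $B_ng(x)=\mathbb E\,g(\hat x)$, where the $n\hat x_\zeta$ are independent binomial variables with parameters $n$ and $x_\zeta$. By uniform continuity and Chebyshev's inequality, $B_ng\to g$ uniformly. Put $g_0=g$, and choose $n_k$ inductively so that $g_{k+1}=g_k-B_{n_k}g_k$ has norm at most $2^{-k-1}$. Then $g=\sum_{k\ge0}B_{n_k}g_k$.

In a single transition, the experiment draws $k$ with probability $2^{-k-1}$ and obtains $\hat x$ from $n_k$ trials of each $\zeta$. It then resets and draws $Y\in\{\pm1\}$ with mean $2^kg_k(\hat x)$. This procedure halts almost surely, and $\mathbb E[Y]=g(x(P))/2$. ∎

A single run gives direct access only to monomials whose transitions can be arranged in a path. The next lemma shows that every polynomial becomes a combination of such monomials after multiplication by a positive factor. The idea is to replace a reset by an algebraic identity which says that a random walk returns to $s_0$ with probability one.

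**Lemma 4.** *If every $P\in\Theta$ is communicating, then every polynomial $g$ in the entries of $P$ is testable by a step-wise experiment. For $g$ of degree $d$, at most $2(d+1)|S|^2$ simulator calls are needed.*

*Proof.* Introduce an indeterminate $z_e$ for each $e=(s,a,s')$, viewed as an edge from $s$ to $s'$. The *type* of $z_e$ is $[s']-[s]\in\mathbb Z^S$, where $[s]$ is a unit vector. The type of a monomial is the sum of the types of its factors. A polynomial has a given type if all its monomials do.

Let $Z(s,s')=\frac1{|A|}\sum_az_{(s,a,s')}$, and let $Z^\circ$ be the restriction of this matrix to $S\setminus\{s_0\}$. Define
$$F_s=\sum_{k=0}^{|S|-1}Z^k(s_0,s),\qquad N_{s_0}=\det(I-Z^\circ),$$
$$N_s=\sum_{t\ne s_0}\operatorname{adj}(I-Z^\circ)(s,t)\,Z(t,s_0)\quad\text{for }s\neq s_0.$$
The $(s,t)$ entry of $I-Z^\circ$ has type $[t]-[s]$. Expanding over permutations shows that the determinant has type $0$ and that the $(s,t)$ entry of the adjugate has type $[t]-[s]$. Hence $F_s$ has type $[s]-[s_0]$ and $N_s$ has type $[s_0]-[s]$.

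Now evaluate at a communicating $P$. Then $Z$ is an irreducible stochastic matrix. So $F_s>0$, and $Z^\circ$ has spectral radius below $1$, which gives $N_{s_0}>0$. Multiplying the identity $(I-Z^\circ)\mathbf 1=Z(\cdot,s_0)$ by the adjugate gives
$$N_s(P)=N_{s_0}(P)\quad\text{for all }s.\tag{1}$$
Thus the $N_s$ have different types but the same positive value.

Put $B=\prod_tF_tN_t$ and, for $e=(s,a,s')$,
$$\hat z_e=z_e\,F_sN_{s'}\prod_{t\ne s}F_tN_t.$$
Both have type $0$ and degree at most $2|S|^2$. We have $B(P)>0$, and (1) gives $\hat z_e(P)=B(P)P(e)$. Obtain $\hat g$ from $g$ by replacing each monomial $z_{e_1}\cdots z_{e_k}$ with $B^{d+1-k}\hat z_{e_1}\cdots\hat z_{e_k}$. Then
$$\hat g(P)=B(P)^{d+1}g(P).$$

View a monomial of $\hat g$ as a directed multigraph. It has type $0$, so in-degrees equal out-degrees. Since $\prod_tF_t$ divides $\hat g$, the multigraph contains a path from $s_0$ to every state. By Euler's theorem, its edges can be ordered into a run starting at $s_0$. Therefore
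$$\hat g(P)=\sum_\zeta c_\zeta\, x_\zeta(P),$$
where the $c_\zeta$ are independent of $P$ and $|\zeta|\le T=2(d+1)|S|^2$.

The experiment plays $T$ uniformly random actions and sets
$$Y=\sum_\zeta c_\zeta|A|^{|\zeta|}\,\mathbf 1[\text{the observed run begins with }\zeta].$$
Then $\mathbb E[Y]=\hat g(P)$, which has the sign of $g(P)$. ∎

*Proof of Theorem 1.* By Lemma 1, only sufficiency remains. Consider discounted rewards first. We find a vector space of testable functions, finitely many members $g_{ij}$ of it, and policies $\pi_i$ of the cover such that, for all $P\in\Theta$,
$$\max_i\min_jg_{ij}(P)\ge0,\qquad\text{and}\qquad\min_jg_{ij}(P)\ge0\ \Longrightarrow\ \pi_i\text{ is optimal for }P.\tag{2}$$

In the communicating case, split each $C_i$ using (S2) and apply Lemma 4.

In the other cases, note that $x(P)$ determines the reachable part of $P$. Indeed, every reachable $s$ ends a run $\zeta$ with $|\zeta|<|S|$ and $x_\zeta>0$, and $P(s,a,s')=x_{\zeta as'}/x_\zeta$. By our assumption on specifications, $\pi_i$ is therefore optimal whenever $P\in\Theta$ and $x(P)\in x(C_i)$. The set $x(C_i)$ is compact. For resetting reductions it is also semialgebraic, and we split it using (S2). For unbounded reductions we use the single function $-\operatorname{dist}(x(P),x(C_i))$. Lemma 3 applies in both cases.

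Apply Lemma 2 to the differences $g_{ij}-g_{kl}$, one for each unordered pair of indices. The answers define a tournament on the indices. For a sufficiently good policy, each edge $(i,j)\to(k,l)$ satisfies $g_{ij}(P)\ge g_{kl}(P)$. Every tournament has a Hamiltonian path, and such a path lists the numbers $g_{ij}(P)$ in nonincreasing order, however ties were answered.

The decoder selects the $i$ whose last occurrence on this path is earliest, and returns $\pi_i$. This $i$ maximizes $\min_jg_{ij}(P)$, so $\pi_i$ is optimal by (2). All $\varepsilon'$-optimal policies are thus decoded to optimal ones, and the reduction is robust.

For limit-average rewards, include these bets for every graph $G$, and add bets that reveal $G(P)$.

- With resets, for each $|\zeta|\le|S|$, repeat trials of $\zeta$. Pay $-1$ per step until one succeeds and $+1$ forever after. The value is $+1$ if $x_\zeta(P)>0$, and $-1$ otherwise.
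- In the communicating case, for each triple $e$, play uniformly random actions. Pay $-1$ until $e$ occurs and $+1$ afterwards. The value is $+1$ if $e\in G(P)$, and $-1$ otherwise.

The decoder reads off $G(P)$ and then uses the answers belonging to that graph. On inconsistent answers it returns any policy of the covers. ∎

A specification that is robust in the sense of [2, Definition 6] has closed optimality regions. Theorem 1 therefore supplies a converse to the robustness obstruction of [2, Theorem 8]. If finitely many policies with semialgebraic values always include an optimal one, then robustness suffices for a resetting reduction to discounted rewards.

*Example 1.* Consider maximizing the probability of $\Diamond b$, with ties broken by the probability of $\Diamond c$. Action $a_1$ reaches an absorbing state labeled $\{b\}$ with probability $p$. Action $a_2$ reaches one labeled $\{b,c\}$ with probability $\frac12$. Otherwise both lead to an unlabeled sink. Only $a_1$ is optimal for $p>\frac12$, and only $a_2$ for $p=\frac12$. The graph is fixed as $p\downarrow\frac12$, so no optimal cover exists for this graph. Lexicographic objectives therefore reduce to neither kind of reward, even by unbounded reductions.

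### 3.4 Deciding Reducibility

For semialgebraic specifications, the existence of a cover is a finite combinatorial condition.

**Theorem 2.** *Let $\pi_1,\dots,\pi_m$ be policies. Suppose that $\Theta$ and the sets $O_i=\{P\in\Theta\mid\pi_i\text{ is optimal}\}$ are semialgebraic and given by formulas with rational coefficients. For either kind of reward, it is decidable whether there is a resetting reduction whose decoder returns only these policies. If an unbounded reduction of this form exists, then so does a resetting one.*

*Proof.* We treat discounted rewards; for limit-average rewards, apply the argument to each $\Theta_G$. Triangulate $\mathcal T$ so that $\Theta$ and the $O_i$ are unions of open simplices. A *chain* is a sequence $\sigma_0,\dots,\sigma_k$ of open simplices, each in the boundary of the next. Consider the decidable condition:

> Every chain of simplices contained in $\Theta$ is contained in a single $O_i$.

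Suppose there is an optimal cover using the given policies, and take such a chain. We claim that the members of the cover that meet all of $\sigma_j,\dots,\sigma_k$ cover $\sigma_j$. This is clear for $j=k$. If it holds for $j+1$, the union of those members is closed and contains $\sigma_{j+1}$, so it contains $\sigma_j$. This proves the claim for $j$. Hence some member meets every simplex of the chain, and the region $O_i$ of its policy contains the chain.

Conversely, assume the condition. Each closed simplex of the barycentric subdivision lies in the union of a chain. Its intersection with $\Theta$ therefore lies in a single $O_i$. These closed simplices give a semialgebraic optimal cover. Theorem 1 and Lemma 1 complete the proof. ∎

## 4 Reductions from Limit-Average and LTL Specifications

### 4.1 Limit-Average Rewards

Known reductions from limit-average to discounted rewards use a horizon that grows with some parameter of the MDP. For communicating MDPs, this dependence can be removed entirely.

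**Theorem 3.** *Let $\Theta$ be the class of all communicating transition functions on a skeleton. For every $\gamma\in\,]0,1[$, every limit-average or discounted reward specification has a robust step-wise reduction on $\Theta$ to $\gamma$-discounted rewards. Its decoder returns positional policies.*

*Proof.* For a discounted specification, the values of positional policies are rational and continuous on $\mathcal T$. Their optimality regions form a semialgebraic optimal cover.

Now let $R$ be a limit-average reward function. For positional $\pi$, let $K_\pi$ be the set of $P\in\Theta$ for which there are $\rho\in\mathbb R$ and $\eta\in\mathbb R^S$ with
$$\rho+\eta(s)\ge\sum_{s'}P(s,a,s')\big(R(s,a,s')+\eta(s')\big)\tag{3}$$
for all $s,a$, with equality when $a=\pi(s)$. These sets are semialgebraic by (S1). They cover $\Theta$, because the average-reward optimality equation of a communicating MDP has a solution with constant gain [19, Chapters 8–9]. Telescoping (3) shows that $\pi$ is optimal on $K_\pi$, with value $\rho$.

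It remains to show that $K_\pi$ is closed in $\Theta$. Let $P_n\in K_\pi$ converge to $P\in\Theta$, with witnesses $(\rho_n,\eta_n)$ normalized by $\min\eta_n=0$. Then $|\rho_n|\le\|R\|_\infty$, and (3) gives
$$P_n(s,a,s')\,\eta_n(s')\le\eta_n(s)+2\|R\|_\infty.$$
On the edges of $G(P)$, the probabilities $P_n$ are eventually bounded away from zero. Following these edges from a minimizer of $\eta_n$ bounds $\eta_n$ uniformly. A convergent subsequence of witnesses shows that $P\in K_\pi$.

The closures of the $K_\pi$ thus give a semialgebraic optimal cover, and Theorem 1(4) applies. ∎

### 4.2 Temporal Logic Specifications

Our negative results use one family of MDPs. Let $h,v$ be finite words with $v$ nonempty, and let $w_+,w_-$ be ultimately periodic words. The *loop MDP* has actions $a_1,a_2$ and parameters $p,q,y$.

- It first emits $h$ along a path that ends in a *decision state*.
- There, $a_1$ enters a cycle that emits $v$. After each pass, the cycle repeats with probability $p$. With probability $q$ it exits to a component that emits $w_+$, and otherwise it exits to one that emits $w_-$.
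- Action $a_2$ enters the $w_+$ component with probability $y$, and the $w_-$ component otherwise.

Outside the decision state, the two actions have the same effect. The probability that a given policy plays $a_1$ at the decision state does not depend on the parameters.

**Theorem 4.** *Let $\mathcal L$ be an ω-regular language and $\gamma\in\,]0,1[$.*

1. *For every skeleton and graph $G$, there is a robust resetting reduction on $\mathcal T_G$ from $\mathcal L$ to $\gamma$-discounted rewards. It can be made step-wise if $G$ is strongly connected on $S$.*
2. *If $\mathcal L$ is finitary, every skeleton has a robust step-wise reduction on $\mathcal T$ to $\gamma$-discounted rewards.*
3. *If $\mathcal L$ is not finitary, some skeleton has no unbounded reduction on $\mathcal T$ to discounted rewards, whatever the discount factor.*

*Proof.* Fix a deterministic Rabin automaton for $\mathcal L$.

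(1) We use the standard product construction [3, Chapter 10]. The graph determines the union $U$ of the accepting end components of the product, and a policy that satisfies $\mathcal L$ almost surely from $U$. The optimal value is the maximal probability of reaching $U$, which a positional policy of the product attains.

Let $\pi_i$ follow the $i$-th positional policy until it reaches $U$, and then switch to the winning policy. Its probability $v_i(P)$ of reaching $U$ is rational and continuous on $\mathcal T_G$. The closures of the sets $\{P\in\mathcal T_G\mid v_i(P)=\max_jv_j(P)\}$ give a semialgebraic optimal cover. Apply Theorem 1.

(2) Record the fixed number of letters that decide membership, and pay $1$ once if they are accepted. The decoder keeps the same record and follows the given policy. Values are preserved up to a positive factor.

(3) There are arbitrarily long words with both accepted and rejected extensions. Hence there are $h$ and nonempty $v$ such that $h$ and $hv$ lead to the same automaton state, from which some words are accepted and some are rejected. Nonempty ω-regular languages contain ultimately periodic words. So we can choose $w_\pm$ with $hv^nw_+\in\mathcal L$ and $hv^nw_-\notin\mathcal L$ for all $n\ge0$.

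Take the loop MDP with $y=\frac12$, and let $P_\delta$ have $p=1-\delta$. Put $q=0$ if $hv^\omega\in\mathcal L$, and $q=\delta$ otherwise. Action $a_2$ always has value $\frac12$. Action $a_1$ has one of the values $0,1$ at $\delta=0$, and the other for all $\delta>0$. Thus no policy is optimal for both $P_0$ and some $P_\delta$ with $\delta>0$.

In any finite closed cover, some member contains infinitely many $P_{1/n}$, and hence $P_0$. So there is no optimal cover, and Theorem 1(3) applies. ∎

Robust reductions preserve optimality, so part 3 answers Open Problem 3 of [2] negatively. It also shows that the positive answer to Open Problem 2, which follows from [14] for limit-average rewards, cannot be obtained with discounted rewards.

The MDPs built above can be very large, and the tolerance $\varepsilon'$ can be arbitrarily small as $P$ varies. Theorems 3 and 4 are therefore consistent with the known sample-complexity lower bounds.

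**Open Problem 1.** *Can the reductions of Theorems 3 and 4(1) have size polynomial in the skeleton and the automaton?*

## 5 Reductions without Resets

We now consider step-wise reductions for MDPs that need not be communicating. Suppose that a deterministic initial path leads to a decision state that is never visited again. A step-wise reduction can then observe the consequences of $a_1$ or those of $a_2$, but not both.

Split the rewards of $\bar{\mathcal M}_P$ according to whether $a_2$ has been executed at the decision state. This gives the following *splitting property*. The value of a positional policy is the sum of two terms, one depending only on the probabilities that follow $a_1$, and the other only on those that follow $a_2$. It holds for both aggregations, since Cesàro limits exist in finite Markov chains.

### 5.1 Discount Factors

The splitting property forces a reduction to reproduce the value of the loop exactly, and not merely the better action. The complex poles of that value then constrain the discount factor.

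**Lemma 5.** *Consider the loop MDPs with $q=\frac12$, $0<p<\frac12$ and $0<y<1$. Let $g$ be a rational function with $0<g(p)<1$ on this range. Suppose that optimal policies must play $a_1$ when $y<g(p)$ and $a_2$ when $y>g(p)$. If these MDPs admit a step-wise reduction to $\gamma$-discounted rewards, then $g$ has no pole in the complex disc $|p|<1/\gamma$.*

*Proof.* By the splitting property, a positional policy of $\bar{\mathcal M}_P$ has value $W(p,y)=F(p)+cy$.

Draw in advance the number $n$ of passes through the cycle and the exit $\pm$. Let $e_{n,\pm}$ be the resulting expected return minus the expected return when the cycle is never left. The two simulations agree for at least $n$ simulator calls, hence for at least $n$ steps of $\bar{\mathcal M}_P$. So $|e_{n,\pm}|=O(\gamma^n)$, and
$$F(p)=\text{const}+\sum_{n\ge1}p^{n-1}\Big(\tfrac12e_{n,+}+\big(\tfrac12-p\big)e_{n,-}\Big)$$
is holomorphic for $|p|<1/\gamma$.

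For each $p$, choose one positional policy that is optimal along a sequence $y\uparrow g(p)$, and another that is optimal along a sequence $y\downarrow g(p)$. By continuity, the difference $\tilde F(p)+\tilde cy$ of their values vanishes at $y=g(p)$. It does not vanish identically, since otherwise one policy would be optimal on both sides and could not be decoded correctly.

The same pair of policies is chosen for uncountably many $p$. By the identity theorem, $\tilde F+\tilde cg=0$ throughout the disc. If $\tilde c=0$, then $\tilde F=0$, which was excluded. Hence $g=-\tilde F/\tilde c$ is holomorphic there. ∎

**Theorem 5.**

1. *All $\gamma_0$-discounted specifications have step-wise reductions to $\gamma$-discounted rewards if and only if $\gamma\ge\gamma_0$.*
2. *For every non-finitary ω-regular language, there are a skeleton and a graph $G$ with no step-wise reduction on $\mathcal T_G$ to discounted rewards.*

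*Proof.* (1) If $\gamma\ge\gamma_0$, stop all future rewards after each step with probability $1-\gamma_0/\gamma$, as in [2, Theorem 4].

Conversely, take the loop MDP with $h$ empty and $|v|=1$, and pay $1$ on entering the $w_+$ component. Action $a_2$ has value $y$, and $a_1$ has value
$$g(p)=\frac{\gamma_0}{2(1-\gamma_0p)}.$$
The pole is at $1/\gamma_0$, so Lemma 5 gives $\gamma\ge\gamma_0$.

(2) Use the words from the proof of Theorem 4(3). The MDPs in Lemma 5 share one graph, and $g(p)=1/(2(1-p))$ has a pole at $1<1/\gamma$. ∎

Thus discount factors form a strict hierarchy, which collapses once resets are allowed or the MDP is communicating.

### 5.2 Nonlinear Objectives

An *objective* is a weakly continuous real function $\Phi$ on the probability measures on $\Sigma^\omega$. The value of a policy is $\Phi$ applied to the law of its trace. We call $\Phi$ *plateau-free* if, whenever it is constant on a nondegenerate part of a line segment, it is constant on the whole segment. This holds when $\Phi$ is real-analytic along open segments, as with mean–variance criteria and polynomial functions of several expected returns.

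**Theorem 6.** *Suppose a plateau-free objective $\Phi$ has a step-wise reduction to rewards, of either kind, on every skeleton. Then $\Phi(\mu)=\psi(\int u\,d\mu)$ for continuous real functions $u$ and $\psi$.*

The splitting property forces the preference between two lotteries to be decided by finitely many linear inequalities. In the absence of plateaus, the resulting indifference surfaces must be parallel hyperplanes.

*Proof.* Assume that $\Phi$ is not constant. Laws supported on finitely many ultimately periodic words are dense. Let $\Delta$ be the simplex of laws on any such finite set on which $\Phi$ is not constant. Since $\Phi$ is plateau-free, it is not constant on any nonempty open subset of $\Delta$.

Consider the MDP in which $a_1$ emits a word drawn from $p\in\Delta$, and $a_2$ a word drawn from $q\in\Delta$. By the splitting property, the positional policies $\bar\pi_i$ have values that are affine in $(p,q)$. If $f(\bar\pi_i)$ plays $a_1$ with probability $\lambda_i$, its value is $\Phi(\lambda_ip+(1-\lambda_i)q)$.

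*Step 1: if $\Phi(p)>\Phi(q)$, only $\lambda=1$ is optimal.* Suppose that on some segment $(\mu_t)_{0\le t\le1}$ in $\Delta$, the maximum of $\Phi$ exceeds both endpoint values. The set $K$ of maximizing parameters is closed and nowhere dense, and lies in $]t_0,1[$ for some $t_0>0$. Take $p=\mu_t$ and $q=\mu_1$. For each $t\in[0,t_0]$, some $\lambda_i>0$ must satisfy $\lambda_it+1-\lambda_i\in K$. This covers an interval by finitely many nowhere dense sets, which is impossible. Hence $\Phi$ is quasiconvex on $\Delta$.

Now let $\Phi(p)>\Phi(q)$. If an interior point $m$ of $[p,q]$ had $\Phi(m)=\Phi(p)$, quasiconvexity would make $\Phi$ constant on $[p,m]$. This is excluded, so only $\lambda=1$ is optimal.

*Step 2: on $\Delta$, the objective is a function of one affine form.* The hyperplanes on which two positional values agree cut $\Delta\times\Delta$ into finitely many open cells. On each cell one $\bar\pi_i$ is optimal throughout. By Step 1 and its mirror image, $\Phi(p)-\Phi(q)$ does not take both signs on a cell. It also does not vanish on a nonempty open set.

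Let $U$ be any open ball in $\Delta$. Both signs occur in $U\times U$, so two cells of opposite sign share a facet there. On this facet $\Phi(p)=\Phi(q)$. Write its hyperplane as $\ell(p)=\ell'(q)$ with $\ell,\ell'$ affine. Neither form is constant, since otherwise $\Phi$ would be constant on an open set.

Near a point $(p_0,q_0)$ of the facet, we can solve $\ell'(q)=\ell(p)$ with $q$ depending only on $\ell(p)$. So $\Phi(p)$ depends only on $\ell(p)$ near $p_0$. By plateau-freeness, the same holds on a whole open slab $\{t<\ell<t'\}$ of $\Delta$ containing $p_0$.

Only finitely many pairwise nonparallel forms $\ell_1,\dots,\ell_r$ arise in this way. Let $X_k$ be the union of the open slabs in the interior of $\Delta$ on which $\Phi$ is a function of $\ell_k$. The union of the $X_k$ is dense.

We claim that their closures in the interior are disjoint. Suppose $p$ lies in the closures of both $X_k$ and $X_l$, with $k\neq l$. By continuity, $\Phi=\Phi(p)$ near $p$ on the level set of $\ell_l$ through $p$. This piece meets the $\ell_k$-level set of every point sufficiently close to $p$. So $\Phi=\Phi(p)$ on a nonempty open subset of $X_k$, a contradiction.

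The interior is connected, so a single $X_k$ is dense. By continuity, $\Phi$ is a function of $\ell_k$ on $\Delta$.

*Step 3: gluing.* The form is unique up to affine rescaling, since a function of each of two nonparallel forms is locally constant. Normalize it to take the values $0$ and $1$ at two fixed laws with different values of $\Phi$. The forms on all larger simplices are then compatible. They define $u$ on ultimately periodic words, and $\psi$ on the interval $J$ spanned by the values of $u$. The required identity holds for laws with finite support on these words. The function $\psi$ is continuous and is not constant on any subinterval.

Suppose $u(w_n)\to+\infty$. Take such a law $\mu$ with mean $m$, and mix in $w_n$ with weight $c/u(w_n)$, where $c>0$. The mixtures converge to $\mu$, while their means converge to $m+c$. So $\psi(m+c)=\psi(m)$ for all $c>0$, a contradiction. The case $-\infty$ is symmetric, so $u$ is bounded.

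Suppose $w_n$ and $w_n'$ have the same limit, while $u(w_n)\to z$ and $u(w_n')\to z'\ne z$. Continuity of $\Phi$ gives
$$\psi((1-t)m+tz)=\psi((1-t)m+tz')$$
for all interior points $m$ of $J$ and all $0<t<1$. Thus $\psi$ is locally invariant under all small shifts $t(z'-z)$, again a contradiction.

So $u$ extends continuously to $\Sigma^\omega$. By density, the identity holds for every law whose mean is interior to $J$. Mixing with such a law and taking limits shows that $\Phi$ depends only on the mean at the endpoints as well. The extended $\psi$ is continuous, since it is given by $\Phi$ on a segment joining a minimizer and a maximizer of $u$. ∎

*Example 2.* Let $X$ count the occurrences of $b$ in the first two letters, and let $\Phi=\mathbb E X-\operatorname{Var}X$. In terms of the first two moments, $\Phi=m_1+m_1^2-m_2$. This is not a function of one affine form, so Theorem 6 rules out step-wise reductions in general. However, $\Phi$ is convex, so one of the finitely many deterministic two-step policies is optimal. Their values are polynomial in $P$, so a resetting reduction exists by Theorem 1.

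### 5.3 Expected Payoffs

It remains to decide which continuous payoffs $u:\Sigma^\omega\to\mathbb R$ are reducible, where a policy's value is the expectation of $u$. For a finite word $h$ and a state $s$ of an MDP $\mathcal M$, define
$$V_s(h)=\sup_\pi\ \mathbb E\big[u(h\,L(s)\,L(s_1)\,L(s_2)\cdots)\big],$$
where $\pi$ starts in $s$. These values satisfy
$$V_s(h)=\max_a\sum_{s'}P(s,a,s')\,V_{s'}(hL(s)).\tag{4}$$
Write $h\equiv_nh'$ if there are $\alpha>0$ and $\theta\in\mathbb R$ such that $V_s(h')=\alpha V_s(h)+\theta$ for every state of every MDP with at most $n$ states and $n$ actions. In words, environments of size $n$ see the same remaining task after $h$ and after $h'$.

**Theorem 7.** *For a continuous payoff $u$, the following are equivalent.*

1. *Every skeleton has an unbounded reduction to discounted or limit-average rewards.*
2. *Every relation $\equiv_n$ has finitely many classes.*
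3. *Every skeleton has a robust step-wise reduction to discounted rewards.*

For these specifications, then, resets, unbounded steps and limit-average aggregation add no power. We place no restriction on the memory of decoded policies.

*Proof.* It suffices to consider $n\ge|\Sigma|$. We use two reference MDPs, each with one state per letter. In the first the agent chooses the next letter, and in the second it is uniformly random. Their values determine
$$D(h)=\max_wu(hw)-\mathbb E_{w\text{ uniform}}\,u(hw).$$
By continuity, $D(h)=0$ exactly when $u(h\,\cdot)$ is constant, and these words form one class. Also, $D(h)\to0$ as $|h|\to\infty$. If $h\equiv_nh'$ with factor $\alpha$, then $D(h')=\alpha D(h)$.

The implication 3 ⇒ 1 is immediate.

*1 ⇒ 2.* Build a skeleton with $n$ actions and two parts. The lower part is never left. It consists of the two reference MDPs and $n$ further states of each label, whose transitions we vary. It can thus contain any MDP of size $n$.

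The upper part consists of $s_0$ and one state per letter. At each step there, with probability $\frac12$ the run moves to a uniformly random letter state. Otherwise it enters the lower part, at a state drawn from $p$ if the action was $a_1$, and from $q$ if not.

Let $\lambda_\pi(h)$ be the probability that $\pi$ plays $a_1$, given that the run is in the upper part with trace $h$. It does not depend on the varying probabilities. Let $z(h)$ be the vector of values $V_s(h)$ of the lower states. The value of $\pi$ is at most
$$\sum_h\tfrac12(2|\Sigma|)^{-|h|}\Big(\lambda_\pi(h)\,p\cdot z(h)+(1-\lambda_\pi(h))\,q\cdot z(h)\Big).$$
The optimal value is this sum with the better of $p\cdot z(h)$ and $q\cdot z(h)$ in each term. So an optimal policy has $\lambda_\pi(h)=1$ if $(p-q)\cdot z(h)>0$, and $\lambda_\pi(h)=0$ if this quantity is negative.

By Lemma 1, finitely many policies $\pi_1,\dots,\pi_m$ include an optimal one for every choice of probabilities. Color $h$ by the set $\{i\mid\lambda_{\pi_i}(h)=1\}$. Let $h,h'$ have the same color, with $D(h),D(h')>0$. Then no $p,q$ satisfy
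$$(p-q)\cdot z(h)>0>(p-q)\cdot z(h').$$
The vectors $p-q$ include all small vectors with coordinate sum zero. The projections of $z(h)$ and $z(h')$ onto that subspace are nonzero, so they must be positive multiples of each other. Hence $z(h')=\alpha z(h)+\theta\mathbf 1$ with $\alpha>0$. The reference coordinates are fixed and not all equal, so they determine $\alpha$ and $\theta$ independently of the other transitions. Thus $h\equiv_nh'$, and there are at most $2^m+1$ classes.

*2 ⇒ 3.* Fix a skeleton, and take $n\ge|S|,|A|$. In each class $\tau$ with $D>0$, choose a representative $r_\tau$ that maximizes $D$ and is longest among the maximizers. This is possible because $D(h)\to0$. Every $h\in\tau$ then satisfies
$$V_s(h)=\alpha(h)V_s(r_\tau)+\theta(h),$$
where $\alpha(h)\le1$, with equality only if $|h|\le|r_\tau|$. For the class with $D=0$, choose any representative and take $\alpha(h)=0$.

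Let $\tau\sigma$ denote the class of $r_\tau\sigma$. For $\kappa>1$, put $c_\tau=\kappa^{|r_\tau|}$ and
$$\gamma(\tau,\sigma)=\alpha(r_\tau\sigma)\,c_\tau/c_{\tau\sigma}.$$
If $\alpha(r_\tau\sigma)=1$, then $|r_{\tau\sigma}|>|r_\tau|$. So for $\kappa$ close to $1$, all the $\gamma(\tau,\sigma)$ are at most some $\gamma\in\,]0,1[$. Define
$$Q(\tau,s,a)=c_\tau\sum_{s'}P(s,a,s')V_{s'}(r_\tau).$$
Writing $\sigma=L(s')$ inside the sum, (4) gives
$$Q(\tau,s,a)=\sum_{s'}P(s,a,s')\Big(c_\tau\theta(r_\tau\sigma)+\gamma(\tau,\sigma)\max_{a'}Q(\tau\sigma,s',a')\Big).$$
This is the optimality equation of a $\gamma$-discounted MDP on pairs $(\tau,s)$. That MDP pays $c_\tau\theta(r_\tau\sigma)$ and continues with probability $\gamma(\tau,\sigma)/\gamma$, and otherwise stops all rewards. Its optimal action values are therefore $Q$.

The reduction begins with an exploration phase that ignores the agent's actions and pays nothing. At each step, with probability $\frac12$ it plays a uniformly random action. Otherwise it draws $\tau$ uniformly and enters the MDP just described at $(\tau,s)$, where $s$ is the current state.

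The decoded policy acts as follows after a run $\zeta$ with trace $h$. It forms the history of $\bar{\mathcal M}_P$ that explores along the states of $\zeta$ and then draws the class of $h$, filling in a most likely action of $\bar\pi$ at each step. It then plays a most likely action of $\bar\pi$ after this history.

If $\zeta$ is possible under $P$, the probability of this history has a positive lower bound independent of $\bar\pi$. Hence, for each $T$, every sufficiently good $\bar\pi$ is decoded to a policy that maximizes $\sum_{s'}P(s_t,a,s')V_{s'}(h_t)$ at all times $t<T$. Here $h_t$ is the trace up to time $t$.

By (4), these maxima form a martingale up to time $T$, starting at the optimal value. Its term at time $T$ differs from the payoff by at most the oscillation of $u$ over words with a common prefix of length $T$. This oscillation tends to zero, so the reduction is robust. ∎

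*Example 3.* Let $u(w)=\sum_{t\ge0}d_t\mathbf 1[b\in w_t]$ with summable weights $d_t>0$. Consider a chain that emits $b$, repeats with probability $p$, and otherwise stops emitting $b$ forever. Its two states have values differing by $\sum_jd_{|h|+j}p^j$. So equivalent words have proportional tails of weights. It follows that $u$ is reducible only if $d_{t+k}=\lambda d_t$ for some $k\ge1$, some $\lambda$, and all large $t$. Conversely, this condition leaves finitely many classes. Thus quasi-hyperbolic discounting is reducible, whereas $d_t=(1+t)^{-2}$ and sums of two distinct geometric sequences are not.

**Open Problem 2.** *If every $\equiv_n$ has finitely many classes, must their number be bounded independently of $n$?*

## 6 Concluding Remarks

We have characterized the specifications that reduce to rewards when the simulator can be reset or the MDP is communicating. Finitely many policies must suffice, and they must be optimal on closed semialgebraic sets that cover the possible transition functions. Limit-average rewards weaken this requirement only by revealing the transition graph, and unbounded simulation weakens it only by removing semialgebraicity.

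Without resets, an irreversible choice prevents the reduction from observing both alternatives. This makes discount factors a strict hierarchy and forces plateau-free objectives to depend on a single expectation. In that setting our characterization covers continuous expected payoffs; one for arbitrary specifications remains open. Our results concern existence, and the size of the reductions and their effect on learning rates remain to be understood.

## References

1. Abel, D., Dabney, W., Harutyunyan, A., Ho, M.K., Littman, M., Precup, D., Singh, S.: On the expressivity of Markov reward. NeurIPS (2021)
2. Alur, R., Bansal, S., Bastani, O., Jothimurugan, K.: A framework for transforming specifications in reinforcement learning. arXiv:2111.00272 (2021)
3. Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
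5. Blackwell, D.: Discrete dynamic programming. Annals of Mathematical Statistics 33 (1962)
6. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
7. Bowling, M., Martin, J.D., Abel, D., Dabney, W.: Settling the reward hypothesis. ICML (2023)
8. Bozkurt, A.K., Wang, Y., Zavlanos, M.M., Pajic, M.: Control synthesis from linear temporal logic specifications using model-free reinforcement learning. ICRA (2020)
9. Feinberg, E.A., Huang, J.: On the reduction of total-cost and average-cost MDPs to discounted MDPs. Naval Research Logistics 66 (2019)
10. Grand-Clément, J., Petrik, M.: Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. NeurIPS (2023)
11. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Omega-regular objectives in model-free reinforcement learning. TACAS (2019)
12. Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Transactions on Modeling and Computer Simulation 4 (1994)
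13. Lambert, N., Shoham, Y.: Eliciting truthful answers to multiple-choice questions. ACM EC (2009)
14. Le, X.-B., Wagner, D., Witzman, L., Rabinovich, A., Ong, L.: Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. NeurIPS (2024)
15. Littman, M.L., Topcu, U., Fu, J., Isbell, C., Wen, M., MacGlashan, J.: Environment-independent task specifications via GLTL. arXiv:1704.04341 (2017)
16. Marthe, A., Garivier, A., Vernade, C.: Beyond average return in Markov decision processes. NeurIPS (2023)
17. Mossel, E., Peres, Y.: New coins from old: computing with unknown bias. Combinatorica 25 (2005)
18. Pires, B.Á., et al.: Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028 (2025)
19. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
20. Skalse, J., Abate, A.: On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. UAI (2023)
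21. Whittle, P.: Some distribution and moment formulae for the Markov chain. Journal of the Royal Statistical Society B 17 (1955)
22. Yang, C., Littman, M., Carbin, M.: Reinforcement learning for general LTL objectives is intractable. arXiv:2111.12679 (2021)
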